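\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\floatname{algorithm}{Method}
\renewcommand{\algorithmicrequire}{\textbf{input}}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dual}{\textsc{Dual}}
\newcommand{\Shadow}{\textsc{Shadow}}
\newcommand{\bl}{\bar\ell}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Instance Specific Certification Thresholds\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To show that a solution to a submodular maximization problem is nearly optimal, one needs an upper bound on the optimum. Several methods compute such bounds from value queries. When one of them leaves a gap, the method may be weak, or no small number of queries may suffice to do better. Worst-case hardness does not tell these two cases apart.

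We determine the best certifiable bound, instance by instance, for a class that contains a copy of every instance of monotone submodular maximization under a cardinality constraint. The copy is obtained by replacing each element with a large supply of small pieces, which preserves the optimum. The answer is the value of a new linear program, the \emph{shadow bound}. For every original instance, linearly many queries certify the shadow bound on its copy. Improving on it by a factor $1-\epsilon$ takes exponentially many queries, even for a randomized method designed for that one function.

The shadow bound is never larger than the Nemhauser--Wolsey linear program. It can be smaller than that program, and than the \Dual{} bound of Balkanski, Qian, and Singer, by a factor approaching $e/(e-1)$, which is the most possible.
\end{abstract}

\section{Introduction}

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within a factor $1-1/e$ \cite{NWF78}, and polynomially many value queries cannot guarantee more \cite{NW78}. On a particular instance, a user would like to know how good the solution really is. Balkanski, Qian, and Singer \cite{BQS21} designed a method, \Dual, that answers this by computing an upper bound on the optimum. It often proves that greedy is within five percent of optimal.

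Their experiments also show a gap that the method does not close. On two coverage instances, integer programming finds greedy to be closer to optimal than \Dual{} can prove. The integer program sees the underlying set system, while \Dual{} sees only function values. A better method might remove such a gap. It is also possible that every short list of values is consistent with another submodular function that has a larger optimum.

\begin{center}
\emph{What is the best upper bound on the optimum of a given instance\\ that a small number of value queries can certify?}
\end{center}

A fixed instance can be solved by brute force, so the question needs a way to let an instance grow. We use \emph{refinement}. Each of the $m$ elements is replaced by $M$ pieces. Any $K$ pieces act as the element, and $j<K$ pieces act as the element with probability $j/K$. The budget is multiplied by $K$. The new instance has $n=mM$ elements and the same optimum.

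\paragraph{Our contribution.}
We introduce a linear program whose value $\Sh(f,k)$ we call the shadow bound, and prove that it is the exact certification threshold for refinements (Theorem~\ref{thm:main}). Fix any instance $(f,k)$ and any $\epsilon\in(0,1)$, and let $K$ grow with $M=\lceil 24mK/\epsilon\rceil$. On the refinement,
\begin{itemize}
\item a deterministic method, \Shadow, certifies $\Sh(f,k)$ with $O(n)$ queries;
\item every method needs $2^{\Omega(n)}$ queries to certify a bound below $(1-\epsilon)\Sh(f,k)$, even if it is randomized and designed with full knowledge of the instance.
\end{itemize}
The constant in $O(n)$ is $2^m$. If the marginals of $f$ are positive and decreasing by a margin $\sigma$, then $O(n/(\epsilon\sigma))$ random queries, chosen for the instance, certify $(1+\epsilon)\Sh(f,k)$. This holds on the refinement and on $f$ itself (Theorem~\ref{thm:strict}). For functions that depend only on cardinality and saturate early, we find the threshold in closed form without refining (Theorem~\ref{thm:sym}).

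We then measure earlier methods against these limits. The bounds of \cite{NW81,BQS21,CC23,ZTT26} can all be too large by a factor approaching $e/(e-1)$ on an instance where \Shadow{} is nearly exact (Theorem~\ref{thm:gap}). On the other hand, no single method with polynomially many queries matches the best short certificate on all instances (Theorem~\ref{thm:find}).

\subsection{Technical overview}

Suppose we want to rule out an unknown set $O$ of high value. The usual argument fixes a set $S$ and uses $f(O)\le f(S\cup O)\le f(S)+\sum_{e\in O}f_S(e)$. It treats different sets $S$ separately, although the unknown values $f(S\cup O)$ are related by submodularity. The shadow program keeps these relations. It adds to each element $a$ a shadow $a'$, which stands for the pieces of $a$ that lie in $O$. It then maximizes the joint value of the shadows over all submodular extensions of $f$ that respect the bounds on marginals.

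The main work is to show that queries reveal nothing more. From any solution of the program, we build a function that has a hidden set of high value and agrees \emph{exactly} with the given instance on typical queries. The first few hidden pieces in a set must behave like ordinary pieces, and the later ones like a shadow. In Section~\ref{sec:sym}, where all elements are alike, we can simply switch from one behavior to the other.

In Section~\ref{sec:general} this switch would violate submodularity. The shadows of other elements may make $a$ nearly worthless while leaving $a'$ valuable relative to its cost. The later hidden pieces would then be worth more than the earlier ones. We avoid this by evaluating the original function and the gain from the shadows at two slightly different fractional points. The two points are chosen so that each coordinate reaches $1$ at the same time in both.

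\subsection{Related work}

\paragraph{Instance specific upper bounds.}
Nemhauser and Wolsey \cite{NW81} turned the usual argument above into a program whose relaxation is studied in \cite{CCPV07}. Chakrabarty and Cote \cite{CC23} construct dual solutions to this relaxation that certify the ratio $1-1/e$. Zhang, Tang, and Tang \cite{ZTT26} extend the approach of \cite{BQS21} to knapsack constraints and combine many sets $S$ in one linear program. They also subtract terms involving the marginals $f_{N-a}(a)$, which underlie the notion of curvature \cite{CC84}. Du \cite{Du26} gives certificates for explicitly represented polynomials. These works do not determine the best bound that queries can certify on a given instance.

\paragraph{Oracle lower bounds.}
Hiding a random set behind a function of cardinality is due to Nemhauser and Wolsey \cite{NW78}, and Section~\ref{sec:sym} adapts their idea to arbitrary concave functions. Refinement through the multilinear extension comes from Vondr\'ak's symmetry gap theorem \cite{V13}, the closest earlier result to ours. That theorem starts from a symmetric instance, modifies the objective, and gives a worst-case ratio. Our lower bound needs no symmetry of $f$, leaves the refined objective unchanged, and is matched for every $f$. Turning a solution of a relaxation into a hard instance is in the spirit of Raghavendra \cite{R08}.

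\paragraph{Certificates and information inequalities.}
Our measure of cost is the randomized certificate complexity of Aaronson \cite{A08}; see \cite{GKN20} for its role in instance optimality. The minimax step in Section~\ref{sec:strict} is the standard duality for this measure \cite{T13}. Linear programs over all submodular functions are common in information theory \cite{Y97}, and Section~\ref{sec:sym} uses Shearer's inequality \cite{CGFS86}.

\subsection{Preliminaries}

An \emph{objective} is a monotone submodular function $f$ with $f(\emptyset)=0$. We write $f_S(T)=f(S\cup T)-f(S)$ and $\OPT(f,k)=\max_{|S|\le k}f(S)$, where $k\ge1$ is an integer. A function is monotone and submodular exactly when its marginals are nonnegative and its second differences $f_{S+b}(a)-f_S(a)$, for distinct $a,b\notin S$, are nonpositive. A second difference is symmetric in $a$ and $b$.

The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $a$ independently with probability $x_a$. The derivatives $\partial_aF$ and $-\partial_a\partial_bF$ are expectations of nonnegative functions of the remaining coordinates. By pipage rounding, $F(x)\le\OPT(f,k)$ whenever $x\in[0,1]^N$ and $\sum_ax_a\le k$ \cite{CCPV07}.

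\begin{definition}
Fix a ground set and a budget $k$. A \emph{method} is a randomized algorithm with value oracle access that, on every objective $h$, outputs a number that is at least $\OPT(h,k)$ with probability at least $2/3$. It \emph{certifies $U$ on $f$ with $q$ queries} if, on $f$, with probability at least $2/3$ it makes at most $q$ queries and outputs at most $U$.
\end{definition}

A method may be designed for one function $f$, but it must be correct on all objectives. Queries return exact values and may be of any size. Our lower bounds use two standard facts.

\begin{lemma}\label{lem:couple}
Let $h$ be a random objective with $\Pr[h(S)\ne f(S)]\le p$ for every $S$. The probability that a method makes at most $q$ queries and outputs at most $U$ changes by at most $qp$ when $f$ is replaced by $h$. In particular, if $\OPT(h,k)>U$ always, then certifying $U$ on $f$ takes at least $1/(3p)$ queries.
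\end{lemma}
\begin{proof}
Fix the coins of the method. With probability at least $1-qp$, $h$ agrees with $f$ on the first $q$ queries made on $f$. The event then occurs in both runs or in neither. The last claim follows from $2/3-qp\le1/3$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $O$ be a uniformly random $\kappa$-subset of a set of size $M$. Let $L\ge1$ and $r\ge0$ be integers with $8L\kappa\le(r+1)M$. For each fixed subset $S$, with probability at least $1-e^{-(r+1)}$,
\[
|S\cap O|\le r\qquad\text{or}\qquad|S\setminus O|+r\ge L.
\]
\end{lemma}
\begin{proof}
Fix $S_0\subseteq S$ of size $\min(|S|,L)$. The conclusion holds if $|S_0\cap O|\le r$. This fails with probability at most $\binom{L}{r+1}(\kappa/M)^{r+1}\le(e/8)^{r+1}\le e^{-(r+1)}$.
\end{proof}

\section{Certification Thresholds for Functions of Cardinality}\label{sec:sym}

We begin with a special case that shows both sides of the argument in one dimension. Let $f(S)=\varphi(|S|)$ on $n$ elements, where $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Write $\delta_j=\varphi(j+1)-\varphi(j)$. Assume that $\delta_j=0$ for $j\ge L$, where $k\le L<n$. We show that for large $n$ the threshold is
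\begin{equation}\label{eq:tau}
\tau=\min_{0\le s<t\le L+1}\frac{t\,(\varphi(s)+k\delta_s)-s\,\varphi(t)}{t-s}.
\end{equation}
Section~\ref{sec:secant} gives the method, and Section~\ref{sec:symlower} gives the lower bound.

\subsection{Warm-up: Upper bounds via secants}\label{sec:secant}

The average of $f(S\cup O)$ over sets $S$ of a given size is concave in that size. An upper bound at size $s$ and a lower bound at size $t>s$ therefore give an upper bound at size $0$. Method~\ref{alg:secant} applies this idea to an arbitrary objective.

\begin{algorithm}[H]
\caption{Secant bound}\label{alg:secant}
\begin{algorithmic}
\REQUIRE objective $h$, budget $k$, distinct elements $a_1,\dots,a_{L+1}$
\FOR{$0\le s<t\le L+1$}
\STATE $T\leftarrow\{a_1,\dots,a_t\}$
\STATE $I_1,\dots,I_t\leftarrow$ the cyclic intervals of length $s$ in $(a_1,\dots,a_t)$
\STATE $c\leftarrow$ the sum of the $k$ largest values of $\sum_ih_{I_i}(e)$ over elements $e$
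\STATE $U_{s,t}\leftarrow\big(\sum_ih(I_i)+c-s\,h(T)\big)/(t-s)$
\ENDFOR
\STATE \textbf{return} $\min_{s,t}U_{s,t}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:secant}
Method~\ref{alg:secant} makes $O(L^3n)$ queries and returns at least $\OPT(h,k)$. On $f$ it returns at most $\tau$.
\end{lemma}
\begin{proof}
Let $|O|\le k$. By submodularity, $h_O(I_i)\ge\sum_{a_j\in I_i}h_{O\cup\{a_1,\dots,a_{j-1}\}}(a_j)$. Each $a_j\in T$ lies in $s$ intervals, so $\sum_ih_O(I_i)\ge s\,h_O(T)\ge s(h(T)-h(O))$. Hence
\[
(t-s)h(O)\le\sum_ih(O\cup I_i)-s\,h(T)\le\sum_ih(I_i)+c-s\,h(T).
\]
On $f$ we have $c\le tk\delta_s$, which gives the last claim.
\end{proof}

\subsection{A matching lower bound}\label{sec:symlower}

Call a concave nondecreasing function $\gamma$ on the nonnegative integers \emph{admissible} if $d=\gamma-\varphi$ is nonincreasing and $0\le d(j)\le k\delta_j$ for all $j$. It describes the value of a hidden set together with $j$ other elements. Given a $k$-set $O$ and $\epsilon\in(0,1)$, let $r=\lfloor\epsilon k\rfloor$ and define
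\begin{equation}\label{eq:plant1}
h(S)=\varphi(j+\bl)+\frac{\ell-\bl}{k}\,d(j+\bl),\qquad j=|S\setminus O|,\quad\ell=|S\cap O|,\quad\bl=\min(\ell,r).
\end{equation}

\paragraph{The analysis.}
We show that every admissible function can be hidden (Lemma~\ref{lem:plant1}) and that one of them starts at $\tau$ (Lemma~\ref{lem:tangent}).

\begin{lemma}\label{lem:plant1}
If $\gamma$ is admissible, then $h$ is an objective and $h(O)\ge(1-\epsilon)\gamma(0)$. If $n\ge8L/\epsilon$ and $O$ is uniformly random, then $\Pr[h(S)\ne f(S)]\le e^{-\epsilon k}$ for every $S$.
\end{lemma}
\begin{proof}
For fixed $\ell$, $h$ is a convex combination of $\varphi(j+\bl)$ and $\gamma(j+\bl)$, so it is concave and nondecreasing in $j$. The marginal of an element of $O$ is $\delta_{j+\ell}$ if $\ell<r$, and $d(j+r)/k\le\delta_{j+r}$ otherwise. It is nonnegative and nonincreasing in both $j$ and $\ell$. Thus $h$ is an objective, and $h(O)\ge(1-r/k)\gamma(r)\ge(1-\epsilon)\gamma(0)$.

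If $\ell\le r$, then $h(S)=f(S)$. If $\ell>r$ and $j+r\ge L$, then $d(j+r)=0$ and both values equal $\varphi(L)$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\begin{lemma}\label{lem:tangent}
There is an admissible $\gamma$ with $\gamma(0)=\tau$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:secant} gives $\tau\ge0$, and the pair $(s,t)=(L,L+1)$ gives $\tau\le\varphi(L)$. Choose $t\in\{1,\dots,L\}$ to maximize $\beta=(\varphi(t)-\tau)/t$. Then $\beta\ge0$, and the line $\tau+\beta j$ lies above $\varphi$ everywhere and meets it at $t$. Let $\gamma$ follow this line up to $t$ and follow $\varphi$ afterwards. It is concave and nondecreasing.

The function $d$ is nonnegative, convex on $\{0,\dots,t\}$, and zero from $t$ on, so it is nonincreasing. For $s<t$, equation~\eqref{eq:tau} gives $t\gamma(s)=(t-s)\tau+s\varphi(t)\le t(\varphi(s)+k\delta_s)$, so $d(s)\le k\delta_s$.
\end{proof}

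\begin{theorem}\label{thm:sym}
Let $\epsilon\in(0,1)$ and $n\ge8L/\epsilon$. Method~\ref{alg:secant} certifies $\tau$ on $f$ with $O(L^3n)$ queries. Certifying any $U<(1-\epsilon)\tau$ on $f$ takes at least $e^{\epsilon k}/3$ queries.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:secant}. The second follows from Lemmas~\ref{lem:tangent}, \ref{lem:plant1}, and~\ref{lem:couple}.
\end{proof}

\section{Certification Thresholds for Submodular Maximization}\label{sec:general}

Now let $f$ be any objective on a set $N$ of $m$ elements, with $f(N)>0$. Let $N'=\{a':a\in N\}$ be a disjoint copy of $N$, and write $T'$ for the copy of $T\subseteq N$. An extension of $f$ to $N\cup N'$ takes the place of the admissible function.

\begin{definition}
A \emph{shadow extension} of $(f,k)$ consists of an objective $g$ on $N\cup N'$ that equals $f$ on subsets of $N$, and a vector $x\ge0$ with $\sum_ax_a\le k$, such that
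\begin{equation}\label{eq:shadow}
g_S(a')\le x_af_S(a)\qquad\text{for all }S\subseteq N\text{ and }a\in N.
\end{equation}
The \emph{shadow bound} $\Sh(f,k)$ is the maximum of $g(N')$ over all shadow extensions.
\end{definition}

This is a linear program in $g$ and $x$. Taking $S=\{a\}$ in \eqref{eq:shadow} and using submodularity shows that $a'$ adds nothing to any set that contains $a$. Hence $g(N')\le f(N)$ and $g_S(a')\le f_S(a)$, and we may always assume $x_a\le1$.

\begin{definition}
Let $M\ge K\ge1$ be integers. The \emph{$(K,M)$-refinement} of $(f,k)$ has ground set $V=N\times[M]$, classes $V_a=\{a\}\times[M]$, budget $kK$, and objective
\[
\hat f(S)=F\Big(\big(\min\{1,|S\cap V_a|/K\}\big)_{a\in N}\Big).
\]
\end{definition}

We write $n=mM$. The function $\hat f$ is an objective, because each argument of $F$ is a concave nondecreasing function of its own count. Moreover $\OPT(\hat f,kK)=\OPT(f,k)$. Taking $K$ pieces of each element of an optimal set gives one inequality, and pipage rounding gives the other. The $(1,1)$-refinement is the original instance.

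\subsection{\Shadow}

The method applies to any objective $h$ on a set $V$, together with any partition $(V_a)_{a\in N}$ of $V$ into $m$ parts. Write $V_S=\bigcup_{a\in S}V_a$.

\begin{algorithm}[H]
\caption{\Shadow}\label{alg:shadow}
\begin{algorithmic}
\REQUIRE objective $h$, budget $\kappa$, partition $(V_a)_{a\in N}$
\STATE query $h(V_S)$ and $h(V_S+e)$ for all $S\subseteq N$ and $e\in V$
\STATE \textbf{return} the maximum of $g(N')$ over objectives $g$ on $N\cup N'$ and $z\in[0,1]^V$ such that
\STATE \qquad $\sum_ez_e\le\kappa$, \quad $g(S)=h(V_S)$, \quad $g_S(a')\le\sum_{e\in V_a}z_eh_{V_S}(e)$ \quad for all $S\subseteq N$, $a\in N$
\end{algorithmic}
\end{algorithm}

It makes at most $2^m(n+1)$ queries, and its linear program has polynomial size when $m=O(\log n)$.

\begin{lemma}\label{lem:upper}
\Shadow{} always returns at least $\OPT(h,\kappa)$. On a refinement of $(f,k)$, partitioned into its classes, it returns $\Sh(f,k)$. In particular, $\Sh(f,k)\ge\OPT(f,k)$.
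\end{lemma}
\begin{proof}
Let $O$ be optimal for $h$. Its indicator vector and the objective
\begin{equation}\label{eq:witness}
g^h(S\cup T')=h\big(V_S\cup(O\cap V_T)\big)
\end{equation}
are feasible by submodularity, and $g^h(N')=h(O)$.

On a refinement, $\hat f(V_S)=f(S)$ and $\hat f_{V_S}(e)=f_S(a)/K$ for $e\in V_a$. A feasible $(g,z)$ therefore gives a shadow extension with $x_a=\sum_{e\in V_a}z_e/K$. Conversely, a shadow extension with $x\le1$ gives a feasible solution with $z_e=x_aK/M$ for $e\in V_a$.
\end{proof}

\subsection{No method improves on \Shadow}\label{sec:lower}

Fix a shadow extension $(g,x)$ with $x\le1$, and let $G(u,w)$ be the multilinear extension of $g$. Here $u$ gives the probabilities on $N$ and $w$ gives those on $N'$. Fix an integer $1\le r<K$ and set
\[
\theta=r/K,\qquad\lambda=(1-\theta)^m.
\]
Choose $O_a\subseteq V_a$ of size $\lfloor x_aK\rfloor$, and let $O=\bigcup_aO_a$, so that $|O|\le kK$. We call the pieces in $O$ \emph{hidden} and the others \emph{ordinary}.

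For $S\subseteq V$, let $j_a$ and $\ell_a$ count its ordinary and hidden pieces in class $a$, and let $\bl_a=\min(\ell_a,r)$. Define
\[
v_a=\min\Big\{1,\frac{j_a+\bl_a}{K}\Big\},\qquad
u_a=\min\Big\{1,\frac{j_a}{K-\bl_a}\Big\},\qquad
w_a=\frac{\ell_a-\bl_a}{x_aK},
\]
with $w_a=0$ if $x_a=0$. All three lie in $[0,1]$. Class $a$ is \emph{saturated} if $j_a+\bl_a\ge K$, in which case $u_a=v_a=1$. The function we hide is
\begin{equation}\label{eq:plant}
h(S)=F(v)+\lambda\big(G(u,w)-F(u)\big).
\end{equation}

\paragraph{The analysis.}
We first compare $u$ with $v$ (Lemma~\ref{lem:compare}) and use the comparison to prove that $h$ is an objective (Lemma~\ref{lem:submodular}). We then show that $h$ has a large optimum and rarely differs from $\hat f$ (Lemma~\ref{lem:value}). We omit the subscript $a$ when only one class is involved.

\begin{lemma}\label{lem:compare}
For every $S\subseteq V$ and distinct $a,b\in N$:
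\begin{enumerate}
\item[(i)] $\partial_aF(v)\ge(1-\theta)^{m-1}\partial_aF(u)$ and $-\partial_a\partial_bF(v)\ge-(1-\theta)^{m-2}\partial_a\partial_bF(u)$.
\item[(ii)] When a piece of class $a$ is added, the increments satisfy $\Delta v_a\ge(1-\theta)\Delta u_a\ge0$ and $\Delta w_a\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every class, $1-v=(1-u)(1-\bl/K)$. Thus $v\ge u$ and $1-v\ge(1-\theta)(1-u)$. Each outcome of $i$ independent coordinates is therefore at least $(1-\theta)^i$ times as likely under $v$ as under $u$. This proves (i).

For (ii), $\Delta w\ge0$ is clear. If the class is saturated, or the new piece is hidden and $\ell\ge r$, then $\Delta u=\Delta v=0$. Otherwise $\Delta v=1/K$. An ordinary piece gives $\Delta u=1/(K-\bl)$. For a hidden piece we have $\ell<r$ and $j\le K-\ell-1$, so
\[
\Delta u=\frac{j}{(K-\ell)(K-\ell-1)}\le\frac1{K-\ell}.
\]
In both cases $0\le\Delta u\le1/(K-r)=\Delta v/(1-\theta)$.
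\end{proof}

\begin{lemma}\label{lem:submodular}
The function $h$ in \eqref{eq:plant} is an objective.
\end{lemma}
\begin{proof}
Clearly $h(\emptyset)=0$.

\emph{Monotonicity.} Adding a piece of class $a$ does not decrease $G(u,w)$. It changes $F(v)-\lambda F(u)$ by $\Delta v_a\,\partial_aF(v)-\lambda\Delta u_a\,\partial_aF(u)$, which is nonnegative by Lemma~\ref{lem:compare}.

\emph{Two pieces of different classes $a$ and $b$.} They increase disjoint sets of coordinates of $(u,w)$, so the second difference of $G(u,w)$ is nonpositive. The second difference of $F(v)-\lambda F(u)$ is
\[
\Delta v_a\Delta v_b\,\partial_a\partial_bF(v)-\lambda\,\Delta u_a\Delta u_b\,\partial_a\partial_bF(u),
\]
which is nonpositive by Lemma~\ref{lem:compare}.

\emph{Two pieces of the same class $a$.} Fix the counts in all other classes. Let $R$ be the random subset of $(N\cup N')\setminus\{a,a'\}$ drawn according to $(u,w)$, and put
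\[
\alpha=\partial_aF(v),\qquad\beta=\partial_aF(u)=\E\,f_{R\cap N}(a),\qquad A=\E\,g_R(a),\qquad B=\E\,g_R(a').
\]
These numbers do not depend on the counts in class $a$. Submodularity of $g$ and \eqref{eq:shadow} give $A\le\beta$ and $B\le\E\,g_{R\cap N}(a')\le x_a\beta$. Lemma~\ref{lem:compare} gives $\lambda\beta\le(1-\theta)\alpha$. So the numbers $C=\lambda(\beta-A)$ and $D=\lambda B$ satisfy
\begin{equation}\label{eq:CD}
0\le C\le(1-\theta)\alpha,\qquad0\le D\le x_a\alpha.
\end{equation}
Since $a'$ adds nothing to a set containing $a$, we have $G=\E\,g(R)+u_aA+(1-u_a)w_aB$. As a function of the counts $(j,\ell)$ in class $a$, therefore,
\[
h=\text{constant}+\alpha v-Cu+D(1-u)w.
\]
If the class is saturated, it stays saturated and all its marginals are zero. Since marginals are nonnegative, it suffices to compare them at unsaturated pairs $(j,\ell)$.

At such a pair, the marginal of an ordinary piece is
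\[
\frac{\alpha}{K}-\frac{C+Dw}{K-\bl}.
\]
It does not depend on $j$ and is nonincreasing in $\ell$. This settles every second difference that involves an ordinary piece.

It remains to show that the marginal of a hidden piece is nonincreasing in $\ell$. With $u^*=j/(K-r)$, this marginal is
\[
Q(\ell)=\frac{\alpha}{K}-\frac{Cj}{(K-\ell)(K-\ell-1)}\quad\text{if }\ell<r,\qquad\qquad
Q(\ell)=\frac{D(1-u^*)}{x_aK}\quad\text{if }\ell\ge r.
\]
Each expression is nonincreasing in $\ell$. If $(j,r)$ is unsaturated, then $u^*<1$, and \eqref{eq:CD} together with $K-r=(1-\theta)K$ gives
\[
Q(r-1)=\frac{\alpha}{K}-\frac{Cu^*}{K-r+1}\ \ge\ \frac{\alpha(1-u^*)}{K}\ \ge\ Q(r).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:value}
If $w_a=0$ or $j_a+r\ge K$ in every class, then $h(S)=\hat f(S)$. Moreover,
\[
h(O)\ge\lambda\Big(g(N')-\frac{r+1}{K}\sum_{a\in N}f(a)\Big).
\]
\end{lemma}
\begin{proof}
The condition $w_a=0$ is equivalent to $\ell_a\le r$. So under the hypothesis each class has $\ell_a\le r$ or is saturated. In both cases $v_a=\min\{1,|S\cap V_a|/K\}$, and hence $F(v)=\hat f(S)$. Also, $w_a>0$ implies $u_a=1$. A shadow is then sampled only together with its original, so $G(u,w)=F(u)$.

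For $S=O$ we have $u=0$, so $h(O)\ge\lambda G(0,w)$. By subadditivity and \eqref{eq:shadow},
\[
G(0,w)\ge g(N')-\sum_a(1-w_a)g(a')\ge g(N')-\sum_a(1-w_a)x_af(a).
\]
Finally, $(1-w_a)x_aK=x_aK-\lfloor x_aK\rfloor+\bl_a\le r+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(f,k)$ be any instance on $m$ elements. Let $\epsilon\in(0,1)$, $K\ge3m/\epsilon$, and $M\ge24mK/\epsilon$. On the $(K,M)$-refinement, \Shadow{} certifies $\Sh(f,k)$ with $2^m(n+1)$ queries. Certifying any $U<(1-\epsilon)\Sh(f,k)$ takes at least
\[
\frac1{3m}\exp\Big(\frac{\epsilon K}{3m}\Big)
\]
queries. For $M=\lceil24mK/\epsilon\rceil$, the exponent is $\Omega(\epsilon^2n/m^3)$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:upper}. For the second, take an optimal shadow extension, let $r=\lfloor\epsilon K/(3m)\rfloor\ge1$, and choose each $O_a$ uniformly at random. By Lemma~\ref{lem:submodular}, $h$ is an objective. Since $f(a)\le\OPT(f,k)\le\Sh(f,k)$, Lemma~\ref{lem:value} gives
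\[
\OPT(h,kK)\ge\Big(1-\frac{mr}{K}\Big)\Big(1-\frac{2mr}{K}\Big)\Sh(f,k)\ge(1-\epsilon)\Sh(f,k)>U.
\]
We have $|O_a|\le K$ and $8K^2\le(r+1)M$, so Lemma~\ref{lem:hide} applies to each class with $L=K$. By Lemma~\ref{lem:value} and a union bound, $\Pr[h(S)\ne\hat f(S)]\le me^{-\epsilon K/(3m)}$ for every $S$. Now apply Lemma~\ref{lem:couple}.
\end{proof}

The lower bound does not extend to all instances, and a surplus of pieces is necessary. Suppose $M=K$, and let $R$ be disjoint from $V_a$. If an objective $h$ agrees with $\hat f$ on $R$, on $R\cup V_a$, and on $R+e$ for all $e\in V_a$, then $h_R(V_a)=\sum_{e\in V_a}h_R(e)$. This forces $h_R$ to be additive on $V_a$, as $\hat f_R$ is. By induction over the classes, $\hat f$ is determined by the sets that meet each class in nothing, one piece, or everything. So $(K+2)^m$ queries certify the exact optimum.

\subsection{Removing the exponential dependence on $m$}\label{sec:strict}

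The shadow program depends on all $2^m$ values of $f$. We show that a method designed for $f$ only needs to check a small random sample, provided that the inequalities defining an objective have some slack.

\begin{definition}
For $\sigma>0$, the objective $f$ is \emph{$\sigma$-strict} if $f_S(a)\ge\sigma f(N)$ for all $S$ and $a\notin S$, and $f_S(a)-f_{S+b}(a)\ge\sigma f(N)$ for all $S$ and distinct $a,b\notin S$.
\end{definition}

For $\eta\in(0,1]$, every objective is within $\eta f(N)$ of one that is $\eta/(2m^2)$-strict: add $\eta f(N)\sum_{i=0}^{|S|-1}(m-i)/m^2$ to $f(S)$. We do not know whether the next theorem has an analogue with polynomially many queries and no strictness assumption.

\begin{theorem}\label{thm:strict}
Let $f$ be $\sigma$-strict and $\epsilon\in(0,1)$. For every refinement of $(f,k)$, including $(f,k)$ itself, there is a non-adaptive method that certifies $(1+\epsilon)\Sh(f,k)$ on it with at most $8n/(\epsilon\sigma)+2$ queries.
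\end{theorem}
\begin{proof}
Scale so that $f(N)=1$. Let $U=(1+\epsilon)\Sh(f,k)$ and $p=\epsilon\sigma/(4n)$. Let $\mathcal H$ be the set of objectives $h$ on $V$ with $h(V)=1$ and $\OPT(h,kK)>U$. We claim that there is a distribution $\mu$ on subsets of $V$ such that $\Pr_{T\sim\mu}[h(T)\ne\hat f(T)]\ge p$ for every $h\in\mathcal H$.

Given the claim, the method queries $V$ and $\lceil2/p\rceil$ independent samples from $\mu$. It outputs $U$ if all answers agree with $\hat f$, and otherwise outputs $h(V)$. It can err only on $h\in\mathcal H$, and does so with probability at most $e^{-2}<1/3$.

Suppose the claim is false. There are finitely many possible patterns $\{T:h(T)\ne\hat f(T)\}$. So the minimax theorem gives a finitely supported random $h\in\mathcal H$ with $\Pr[h(T)\ne\hat f(T)]<p$ for every $T$. Let $O$ be optimal for $h$, define $g^h$ by \eqref{eq:witness}, and put
\[
\bar g=\E\,g^h,\qquad\bar x_a=\E\,|O\cap V_a|/K.
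\]
Then $\bar g$ is an objective, $\bar g(N')>U$, and $\sum_a\bar x_a\le k$. All values lie in $[0,1]$, so the restriction $\bar f$ of $\bar g$ to $N$ satisfies $|\bar f-f|\le p$.

Let $S\subseteq N$. If $a\in S$, then $\bar g_S(a')=0$. If $a\notin S$, then except with probability $(M+1)p\le2Mp$, the function $h$ agrees with $\hat f$ on $V_S$ and on $V_S+e$ for all $e\in V_a$. In that case $g^h_S(a')\le|O\cap V_a|f_S(a)/K$, and in any case $g^h_S(a')\le1$. Using $f_S(a)\ge\sigma$ for $a\notin S$, we get for all $S$ and $a$
\[
\bar g_S(a')\le(\bar x_a+2Mp/\sigma)f_S(a).
\]
Let $x_a=(\bar x_a+2Mp/\sigma)/(1+\epsilon)$. Then $\sum_ax_a\le(k+\epsilon/2)/(1+\epsilon)\le k$.

It remains to correct $\bar f$ to $f$. The first and second differences of $f-\bar f$ are at most $4p\le\epsilon\sigma$ in absolute value. By strictness, $\psi=\epsilon f+(f-\bar f)$ is an objective. Hence
\[
g(X)=\frac{\bar g(X)+\psi(X\cap N)}{1+\epsilon}
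\]
is an objective that equals $f$ on subsets of $N$, and $(g,x)$ satisfies \eqref{eq:shadow}. This shadow extension has $g(N')>U/(1+\epsilon)=\Sh(f,k)$, a contradiction.
\end{proof}

For example, fix $\epsilon$, let $\sigma\ge1/\mathrm{poly}(m)$, and take $K=\lceil3m^2/\epsilon\rceil$ and $M=\lceil24mK/\epsilon\rceil$, so that $n=O(m^4)$. Polynomially many queries then certify $(1+\epsilon)\Sh(f,k)$, while any bound below $(1-\epsilon)\Sh(f,k)$ takes at least $e^m/(3m)$ queries.

\section{Comparison of Methods}

We compare the shadow bound with earlier bounds analytically. We then show that no single efficient method can be best on every instance.

\subsection{\Shadow{} vs earlier upper bounds}

\paragraph{Benchmarks.}
\begin{itemize}
\item \textbf{Nemhauser--Wolsey \cite{NW81}.} The value $\NW(f,k)$ is the maximum, over $x\in[0,1]^N$ with $\sum_ax_a\le k$, of $\min_S\{f(S)+\sum_ax_af_S(a)\}$. It is at most $\frac e{e-1}\OPT(f,k)$ \cite{CCPV07}. The bound of \cite{CC23} is at least $\NW(f,k)$ by weak duality.

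\item \textbf{\Dual{} \cite{BQS21}.} The input includes a collection $\mathcal S$ of sets. For $S\in\mathcal S$, order the elements so that $c_i=f_S(a_i)$ is nonincreasing, and let $A_i=\{a_1,\dots,a_i\}$. The partial sums in Method~3 of \cite{BQS21} are
\[
W_0=0,\qquad W_j=\max_i\min\{W_{j-1}+c_i,\ f_S(A_i)\}.
\]
\Dual{} returns the minimum of $f(N)$ and the values $f(S)+W_k$ for $S\in\mathcal S$.

\item \textbf{Slicing \cite[program (15)]{ZTT26}.} For unit costs, this program maximizes $z$ over $x$ as above and one vector $y^S$ for each $S\in\mathcal S$. The constraints are $z\le f(S)+y^S(N)$, $y^S_a\le x_af_S(a)$, and $y^S(A)\le f_S(A)$ for the prefixes $A$ of a fixed order. Program (16) of \cite{ZTT26} strengthens it with terms that vanish when $f_{N-a}(a)=0$ for all $a$.
\end{itemize}

\begin{proposition}\label{prop:order}
On every instance, $\Sh(f,k)\le\NW(f,k)$. For every $\mathcal S$, the slicing program has value at least $\NW(f,k)$, and \Dual{} returns at least $\NW(f,k)-\max_af(a)$.
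\end{proposition}
\begin{proof}
Every shadow extension satisfies $g(N')\le g(S\cup N')\le f(S)+\sum_ax_af_S(a)$, which proves the first claim.

Let $x$ attain $\NW(f,k)$ and fix $S$. By the polymatroid rank formula of Edmonds \cite{E70}, there is a vector $y\ge0$ with $y(T)\le f_S(T)$ for all $T$, with $y_a\le x_af_S(a)$ for all $a$, and with
\[
y(N)=\min_T\Big\{f_S(T)+\sum_{a\notin T}x_af_S(a)\Big\}\ge\NW(f,k)-f(S).
\]
The inequality follows by applying the definition of $\NW$ to $S\cup T$. These vectors are feasible for the slicing program, which proves the second claim.

For the third, note that $\NW(f,k)\le f(N)$ and $c_1\le\max_af(a)$. It suffices to show $y(N)\le W_k+c_1$. Suppose not. Divide $(0,y(N)]$ into consecutive intervals of lengths $y_{a_1},y_{a_2},\dots$, and charge the $i$th interval, if nonempty, at rate $1/c_i$. The total charge is at most $\sum_ax_a\le k$.

A point above $W_j$ lies in an interval $i$ with $f_S(A_i)\ge y(A_i)>W_j$. The recursion then forces $0<c_i\le W_j-W_{j-1}$. The sequence $W_j$ is nondecreasing, so such points exist for every $j\le k$. Since $W_j\le W_{j-1}+c_1$, the interval $(c_1+W_{j-1},c_1+W_j]$ lies above $W_j$ and is charged at least $1$. These $k$ intervals and the interval $(c_1+W_k,y(N)]$ together are charged more than $k$, a contradiction.
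\end{proof}

\begin{theorem}\label{thm:gap}
For every $\epsilon>0$ there are arbitrarily large instances on which \Shadow{} returns at most $(1+\epsilon)\OPT$ with $O_\epsilon(n)$ queries, while every benchmark above returns at least $(\frac e{e-1}-\epsilon)\OPT$ for every collection $\mathcal S$.
\end{theorem}
\begin{proof}
Use the notation of Section~\ref{sec:sym}. Let $\rho=1-1/k$ and $L=Ck$ for an integer $C\ge2$. Set $\delta_j=\rho^{\min(j,k)}/k$ for $j<L$. Then
\[
\OPT=1-\rho^k,\qquad\varphi(L)=1+(C-2)\rho^k\ge1,
\]
and $\varphi(s)+k\delta_s\ge1$ for all $s$, with equality for $s\le k$. The vector $x_a=k/n$ shows that $\NW\ge1-L/n$. Singletons have value $1/k$, and $\delta_{n-1}=0$. By Proposition~\ref{prop:order}, every benchmark returns at least $1-L/n-1/k$.

Run \Shadow{} with any $C$ disjoint parts of size $k$, indexed by $[C]$, and one part holding the remaining elements. A feasible $g$ has $g(N'+i)\le\varphi(k)+k\delta_k=1$ for each $i\in[C]$. Therefore
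\[
C\big(1-g(N')\big)\ge\sum_{i\in[C]}g_{N'}(i)\ge g_{N'}([C])\ge\varphi(L)-g(N').
\]
This rearranges to $g(N')\le\OPT+\rho^k/(C-1)$. Take $C$ and $k$ large, and then $n$ large.
\end{proof}

\subsection{Short certificates can be hard to find}

\Shadow{} takes a partition as input, just as \Dual{} takes a collection of sets. Some such advice is necessary. Even when one set would make \Dual{} nearly exact, a method without advice may be unable to improve on the worst-case ratio.

\begin{theorem}\label{thm:find}
For every $\epsilon\in(0,1/2)$ and infinitely many $n$, there is a family of instances on $n$ elements with the following properties. On each member, \Dual{} with a suitable single set returns at most $(1+\epsilon)\OPT$. A method that certifies $(\frac e{e-1}-\epsilon)\OPT$ on every member needs $2^{\Omega_\epsilon(n)}$ queries.
\end{theorem}
\begin{proof}
Let $\eta\in(0,1)$, $\rho=1-1/k$, $L=Ck$ for an integer $C\ge2$, and $n=\lceil8L/\eta\rceil$. Let $f(S)=\varphi(|S|)$ with $\varphi(j)=1-\rho^{\min(j,L)}$. Every term of \eqref{eq:tau} with $s<L$ is at least $1$, so $\tau=\varphi(L)\ge1-e^{-C}$.

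Define $\gamma(j)=\varphi(k)-(k-j)\delta_k$ for $j\le k$, and $\gamma(j)=\varphi(j)$ otherwise. It is concave and nondecreasing. For $j\le k$, the difference $d(j)=\sum_{i=j}^{k-1}(\delta_i-\delta_k)$ is nonincreasing and lies between $0$ and $1-\varphi(j)=k\delta_j$. So $\gamma$ is admissible. The family consists of the functions $h^O$ given by \eqref{eq:plant1} with $r=\lfloor\eta k\rfloor$, one for each $k$-set $O$.

We have $h^O(O)\le\gamma(r)=\varphi(k)-(k-r)\delta_k$. The marginal of any other element to $O$ is
\[
\frac rk\,\delta_r+\Big(1-\frac rk\Big)\delta_k\le\frac{\eta+(k-r)\delta_k}{k}.
\]
Since $W_k\le kc_1$, \Dual{} with $\mathcal S=\{O\}$ returns at most $\varphi(k)+\eta$. A $k$-set disjoint from $O$ has value $\varphi(k)$. Thus $\varphi(k)\le\OPT(h^O,k)\le\varphi(k)+\eta$.

Choose $\eta$ small and $C$ large so that, for all large $k$, we have $\eta\le\epsilon\varphi(k)$ and
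\[
U:=\Big(\frac e{e-1}-\epsilon\Big)(\varphi(k)+\eta)<(1-\eta)\tau.
\]
Suppose a method certifies $U$ on every $h^O$ with $q$ queries. Apply Lemmas~\ref{lem:couple} and~\ref{lem:plant1} twice. First pass from a random $h^O$ to $f$. Then pass from $f$ to the random objective built from Lemma~\ref{lem:tangent}, whose optimum exceeds $U$. This gives $2/3-2qe^{-\eta k}\le1/3$, so $q\ge e^{\eta k}/6$.
\end{proof}

\end{document}
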